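\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\K{{\cal K}}
\def\LL{{\cal L}}
\def\Z{\bar{\cal Z}}
\def\w{\widehat}
\def\ww{\widetilde}
\def\s{\sigma}
\def\e{\varepsilon}
\def\f{\varphi}
\newcommand{\pf}[1]{\par\medskip\noindent{\it Proof of #1.}}

\title{A direct derivation of optimal investment strategies from the linear parabolic equation of the Kalman filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dokuchaev (2005) expressed the optimal strategy in a market with unobserved linear Gaussian drift through a linear parabolic equation. We give a direct proof, based on truncating the optimal claim and on the quadratic form of the log-likelihood ratio. Under the original hypotheses, it yields the optimal strategy as an $L_2$-limit of strategies given by classical solutions. The original assertion that the limiting problem has a unique classical solution is false in general. We prove it with uniqueness in a uniform integrability class, under a local moment condition, and apart from at most one explicit instant of time. Examples show that none of these three restrictions can be dropped. The last two disappear if the Lagrange multiplier is positive and the returns do not feed back into the drift.
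\end{abstract}

\section{Introduction}
This paper concerns an investor who trades a bond and $n$ stocks in order to maximize the expected utility of discounted terminal wealth, as in Merton (1969). The investor sees the prices but not the appreciation rates. When these rates are Gaussian, the Kalman filter makes the problem Markovian, and dynamic programming leads to a nonlinear equation (see, e.g., Gennotte (1986)).

The martingale method identifies the optimal claim first and then replicates it. Cox and Huang (1989) used it to obtain a linear equation under full observation. Lakner (1998) applied the method to an unobserved Gaussian drift, using Malliavin calculus. Dokuchaev (2005) allowed the drift to depend on past returns and obtained a linear equation in $n+1$ space variables. His main result, Theorem 4.1, assumes that the optimal claim is square integrable and is a $C^2$ function of the likelihood ratio. It asserts that the equation has a unique classical solution, whose gradient gives the optimal strategy.

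His argument constructs a second copy of the market, transfers distributions between the two copies, and uses the martingale representation theorem. It then embeds the state in an affine system of dimension $n+1+n(n+1)/2$, invokes Kolmogorov's equation for that system, and applies an estimate for backward stochastic equations. The result is restated in Dokuchaev (2015); we know of no other proof.

We use none of these constructions. The log-likelihood ratio is a quadratic polynomial in the initial state. Hence, for a truncated claim, the equation is solved by differentiating under the expectation sign. It\^o's isometry then removes the truncation. This gives the optimal strategy under the original hypotheses (Theorem \ref{T1}). If the claim and its first two derivatives satisfy a local moment bound, H\"older's inequality gives the classical solution as well. The original assumption that the feedback from returns is small is not needed.

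Without such bounds there is a further issue. The equation is degenerate, and its classical solvability is asserted in Dokuchaev (2005) without any control of growth. In fact, {\it the theorem as printed is false}: both uniqueness and the existence of a classical solution representing the wealth can fail (Theorem \ref{T3}). We therefore prove a corrected statement (Theorem \ref{T2}). It specifies a uniqueness class, imposes the local moment bound on the claim alone, and allows one exceptional instant. This takes two further lemmas. In a model without feedback, such as Lakner's, and with a positive Lagrange multiplier, only the uniqueness class has to be added to the original statement (Corollary \ref{cor}).

The individual tools are known. Pricing through the innovation process appears in Lakner (1998) and Bj\"ork, Davis and Land\'en (2010). The derivation of a backward equation from smoothness in the initial state is classical (Gihman and Skorohod (1972)), as is the Volterra factorization of Gaussian likelihood ratios (Kailath (1970)). Our integration by parts is a finite-dimensional case of the method of Malliavin (1978); for the role of eigenvalues of a quadratic form in that method, see Hu, Lu and Nualart (2014). Hairer, Hutzenthaler and Jentzen (2015) found loss of regularity for other degenerate Kolmogorov equations. Souganidis and Zariphopoulou (2026) point out the regularity problem for the linear equation of portfolio theory and treat a bounded, time independent drift.

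\section{The model and definitions}
The bond price is $B(t)=\exp\int_0^tr(s)ds$, and the stock prices satisfy $dS_i=S_i(r\,dt+d\ww R_i)$. The excess returns $\ww R$ and their drift $\ww a$ take values in $\R^n$, with $\ww R(0)=0$ and
\[
d\ww R=\ww a\,dt+\s\,dw,\qquad
d\ww a=\alpha(\delta-\ww a)\,dt+b\,d\ww R+\beta\,dW,\qquad t\in[0,T].
\]
The vector $\delta$ and the $n\times n$ matrices $\s,\alpha,b,\beta$ are non-random and continuous in $t$, and $\s,\beta$ are invertible. Put $Q=(\s\s^\top)^{-1}$. The Wiener processes $w$ and $W$, the Gaussian vector $\ww a(0)$ with mean $m_0$ and covariance $\gamma_0$, and a further random element $\Theta$ are independent.

Let $\G_t$ be the completed filtration generated by $(\ww R,\Theta)$. The rate $r$ has bounded paths and is progressively measurable for $\G_t$. The investor observes the completed filtration $\F_t$ generated by $(S,r)$. Thus $\ww R$ is $\F_t$-adapted and $\F_t\subseteq\G_t$.

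\subsubsection*{The filter and the risk neutral measure}
Since $\Theta$ is independent of $(\ww a,\ww R)$, the estimate $\w a(t)=\E\{\ww a(t)|\F_t\}$ is unchanged if we condition on $\G_t$ or on the past of $\ww R$ alone. The Kalman--Bucy theorem (Liptser and Shiryaev (2000), Theorem 10.3) gives
\begin{align}
d\w a&=[\alpha\delta-(\alpha+\gamma Q)\w a]\,dt+\Gamma Q\,d\ww R,&\w a(0)&=m_0,\label{filter}\\
\dot\gamma&=-\alpha\gamma-\gamma\alpha^\top-\gamma Q\gamma+\beta\beta^\top,&\gamma(0)&=\gamma_0,\label{ric}
\end{align}
where $\gamma\ge0$ is the error covariance and $\Gamma=b\s\s^\top+\gamma$. The innovation $\w w=\int\s^{-1}(d\ww R-\w a\,dt)$ is a $\G_t$-Wiener process. (These formulas correct misprints in the terms containing $b$ in Dokuchaev (2005).) Set
\[
y_{n+1}(t)=\int_0^t\w a^\top Q\,d\ww R-\frac12\int_0^t\w a^\top Q\w a\,ds,
\qquad L=y_{n+1}(T),\qquad\Z=e^L .
\]
\begin{proposition}\label{P1}
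The formula $d\P_*=\Z^{-1}d\P$ defines a probability measure, under which $w_*=\int\s^{-1}d\ww R$ is a $\G_t$-Wiener process.
\end{proposition}
The risk neutral measure of Dokuchaev (2005) also makes $w_*$ a $\G_t$-Wiener process, and both measures preserve the law of $\Theta$. So they coincide on $\G_T$, and $\Z$ is the likelihood ratio used there (see also Dokuchaev (2015), Proposition 2.1). We write $\E_*$ for the expectation and $\|\cdot\|_p$ for the $L_p$-norm under $\P_*$.

\subsubsection*{The wealth and strategies}
A strategy $\pi$ lists the amounts held in the stocks. For initial wealth $X_0$, the normalized wealth is
\[
\ww X(t,\pi)=X_0+\int_0^tB^{-1}\pi^\top d\ww R .
\]
We call $\pi$ {\it admissible} if it is $\F_t$-predictable, $\int_0^T|\pi|^2dt<\infty$ a.s., and $\ww X(\cdot,\pi)$ is bounded below by a constant. Then $\ww X(\cdot,\pi)$ is a $\P_*$-supermartingale. The strategy {\it replicates} $B(T)\xi$ if $\ww X(T,\pi)=\xi$.

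\section{Problem statement and preliminary results}
Let $\w D\subset\R$ be an interval that is bounded below and contains $X_0$. Let $U:\w D\to\R\cup\{-\infty\}$ be measurable, with $U(X_0)>-\infty$. The problem is
\begin{equation}\label{problem}
\hbox{maximize }\ \E U(\ww X(T,\pi))\ \hbox{ over admissible $\pi$ with }\ww X(T,\pi)\in\w D\hbox{ a.s.}
\end{equation}
The following two conditions are the hypotheses of the original theorem. They are in force from now on.
\begin{condition}\label{C1}
There are $\w\lambda\ge0$ and a measurable $F:(0,\infty)\to\w D$ such that $F(z)$ maximizes $zU(x)-\w\lambda x$ over $x\in\w D$ for each $z$, and $\w\xi=F(\Z)$ satisfies $\E_*\w\xi=X_0$.
\end{condition}
\begin{condition}\label{C2}
The function $\f(u)=F(e^u)$ belongs to $C^2(\R)$, and $\E_*\w\xi^2<\infty$.
\end{condition}
The usual Lagrange argument reduces the problem to replication.
\begin{proposition}\label{P2}
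We have $\E U(\w\xi)^-<\infty$, and any admissible strategy that replicates $B(T)\w\xi$ solves (\ref{problem}).
\end{proposition}

\section{Main results: the strategy and the parabolic equation}
The process $y=(\w a,y_{n+1})$ starts at $y_0=(m_0,0)$ and satisfies $dy=f(y,t)dt+g(y,t)d\ww R$. Here, for $x=(m,z)\in\R^n\times\R$,
\[
f(x,t)=\begin{pmatrix}\alpha\delta-(\alpha+\gamma Q)m\\-\frac12m^\top Qm\end{pmatrix},
\qquad g(x,t)=\begin{pmatrix}\Gamma Q\\ m^\top Q\end{pmatrix}.
\]
Let $y^{x,t}$ be the solution that starts from $x$ at time $t$. It is obtained by solving a linear equation and then integrating. Put $Y^{x,t}=y_{n+1}^{x,t}(T)$. We study the Cauchy problem
\begin{equation}\label{pde}
V_t+\LL(t)V=0,\qquad V(x,T)=\f(z),
\end{equation}
where $\LL(t)V=V_xf+\frac12{\rm tr}(V_{xx}\,g\s\s^\top g^\top)$. A {\it classical solution} is continuous on $\R^{n+1}\times[0,T]$, and is of class $C^{2,1}$ and satisfies the equation for $t<T$.

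\begin{lemma}\label{L1}
Let $\psi\in C^2(\R)$ have compact support. Then $v(x,t)=\E_*\psi(Y^{x,t})$ belongs to $C^{2,1}(\R^{n+1}\times[0,T])$ and solves (\ref{pde}) with $\psi$ in place of $\f$.
\end{lemma}

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $k\ge1$, put
\[
\f_k(u)=\chi(k+1-|u|)\f(u),\qquad V_k(x,t)=\E_*\f_k(Y^{x,t}),\qquad V(x,t)=\E_*\f(Y^{x,t}).
\]
Since $\f$ is bounded below, $V$ is well defined, though possibly $+\infty$. By monotone convergence applied to $\f^+$ and $\f^-$, we have $V_k\to V$ pointwise.

\begin{theorem}\label{T1}
Under Conditions \ref{C1} and \ref{C2}, the processes $u_k(t)=((V_k)_x\,g)(y(t),t)$ converge in $L_2(dt\times d\P_*)$ to a process $u$. The strategy $\w\pi=Bu^\top$ is admissible, replicates $B(T)\w\xi$, and solves (\ref{problem}). Moreover,
\[
\ww X(t,\w\pi)=V(y(t),t),\qquad \E_*\int_0^TB^{-2}|\s^\top\w\pi|^2dt=\E_*\w\xi^2-X_0^2 .
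\]
\end{theorem}

Condition \ref{C2} restricts $\f(Y^{x,t})$ at the single point $(y_0,0)$, whereas (\ref{pde}) is posed at all points. To pass to the limit in (\ref{pde}), we use the local moment condition
\begin{equation}\label{mom}
\hbox{for some $p>1$, \ $\|\f(Y^{x,t})\|_p$ is bounded on compact subsets of $\R^{n+1}\times[0,T]$.}
\end{equation}
Let $\tau$ be the least $t\in[0,T]$ such that, on $(t,T)$, the matrix $\Gamma$ is symmetric and differentiable and satisfies
\begin{equation}\label{deg}
\dot\Gamma=(b-\alpha)\Gamma+\Gamma(b-\alpha)^\top-\Gamma Q\Gamma .
\end{equation}
Thus $\tau=T$ unless the coefficients obey this identity on a whole interval. Finally, a function $\ww V$ is of {\it class (D)} if, for each $(x,t)$, the variables $\ww V(y^{x,t}(\varsigma),\varsigma)$ are $\P_*$-uniformly integrable over stopping times $\varsigma\in[t,T]$. Every bounded function is of class (D).

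\begin{theorem}\label{T2}
Assume Conditions \ref{C1}, \ref{C2} and (\ref{mom}).
\begin{itemize}
\item[(i)] The function $V$ is continuous on $\R^{n+1}\times[0,T]$. It is of class $C^{2,1}$ and solves (\ref{pde}) on each of the strips $0\le t<\tau$ and $\tau\le t<T$. It is the only function of class (D) with these properties.
\item[(ii)] The optimal strategy of Theorem \ref{T1} and its normalized wealth are
\begin{equation}\label{opt}
\w\pi(t)^\top=B(t)V_x(y(t),t)\,g(y(t),t),\qquad \ww X(t,\w\pi)=V(y(t),t).
\end{equation}
\item[(iii)] If $\tau\in\{0,T\}$, or if $\f'$ and $\f''$ also satisfy (\ref{mom}), then $V$ is the unique classical solution of class (D).
\end{itemize}
\end{theorem}

When nothing is known about the size of $\f'$ and $\f''$, the proof rests on the following estimate.
\begin{lemma}\label{L2}
Let $p>1$. Let $\K$ be the product of a closed ball in $\R^{n+1}$ and a compact subinterval of $[0,\tau)$ or of $[\tau,T)$. There are constants $C$ and $k_0$ such that, if the function $\psi$ of Lemma \ref{L1} vanishes on $[-k_0,k_0]$, then
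\[
|v_x(x,t)|+|v_{xx}(x,t)|\le C\|\psi(Y^{x,t})\|_p,\qquad(x,t)\in\K .
\]
\end{lemma}

\section{Special cases}
Often the original hypotheses already imply (\ref{mom}). Note that $\w\lambda>0$ whenever $U$ has no maximum on $\w D$.
\begin{lemma}\label{L3}
Let $\w\lambda>0$. Then (\ref{mom}) holds if $\Gamma(t)+\Gamma(t)^\top$ has a positive eigenvalue for some $t$. It also holds if $F(z)\le C(1+z^l)$ for some $C,l>0$.
\end{lemma}
If $b\equiv0$, then $\Gamma=\gamma$ is nonnegative definite and not identically zero. Also $\tau=T$, since (\ref{ric}) and (\ref{deg}) differ by $\beta\beta^\top\ne0$. If $\s,\alpha,b,\beta$ are constant, then $\Gamma$ is real analytic, so $\tau\in\{0,T\}$. This gives the following.
\begin{corollary}\label{cor}
Let Conditions \ref{C1} and \ref{C2} hold with $\w\lambda>0$. Suppose either that $b\equiv0$, or that $\s,\alpha,b,\beta$ are constant and one of the two assumptions of Lemma \ref{L3} holds. Then (\ref{pde}) has a unique classical solution of class (D), and (\ref{opt}) is an admissible optimal strategy that replicates $B(T)\w\xi$.
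\end{corollary}

\section{Cases where the original statement fails}
None of the three restrictions in Theorem \ref{T2} can simply be omitted.
\begin{theorem}\label{T3}
Each of the following occurs in a model with one stock that satisfies all the assumptions of Dokuchaev (2005), Theorem 4.1.
\begin{itemize}
\item[(i)] Problem (\ref{pde}) has infinitely many classical solutions.
\item[(ii)] There is no classical solution $\ww V$ for which $\ww V(y(t),t)$ is the normalized wealth of an admissible strategy.
\item[(iii)] The function $\f$ is bounded, so that (\ref{mom}) holds, but there is no classical solution of class (D).
\end{itemize}
\end{theorem}

\section{Appendix: Proofs}
\subsection*{The main argument}

\pf{Proposition \ref{P1}}
With $\theta=\s^{-1}\w a$, we have $\Z^{-1}=\exp(-\int_0^T\theta^\top d\w w-\frac12\int_0^T|\theta|^2dt)$. The process $\theta$ is Gaussian with bounded mean and covariance, so $\sup_t\E e^{\e|\theta(t)|^2}<\infty$ for some $\e>0$. By Jensen's inequality, Novikov's condition holds on every interval of length at most $2\e$. Novikov's condition on the intervals of a partition makes the stochastic exponential a martingale (Karatzas and Shreve (1991), Corollary 3.5.14). Girsanov's theorem completes the proof. $\Box$

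\pf{Proposition \ref{P2}}
Let $\pi$ be admissible, with $\xi=\ww X(T,\pi)\in\w D$. By Condition \ref{C1},
\[
U(\xi)\le U(\w\xi)+\w\lambda\Z^{-1}(\xi-\w\xi).
\]
The last term is $\P$-integrable, with mean $\w\lambda(\E_*\xi-X_0)\le0$. The choice $\pi=0$ shows that $\E U(\w\xi)^-<\infty$. Taking expectations for a general $\pi$ gives optimality. $\Box$

\pf{Lemma \ref{L1}}
Let $\Pi(s,u)$ be the transition matrix of $-(\alpha+\gamma Q)$. Put $\kappa(s,u)=\s(s)^{-1}\Pi(s,u)\Gamma(u)\s(u)^{-\top}$. Solving (\ref{filter}), we find
\begin{equation}\label{Y}
Y^{x,t}=z+\int_t^T\theta^\top dw_*-\frac12\int_t^T|\theta|^2ds,\qquad
\theta(s)=\bar\theta(s)+\int_t^s\kappa(s,u)\,dw_*(u),
\end{equation}
where $\bar\theta$ is non-random, affine in $m$, and continuous in $(s,t)$. So $Y=Y^{x,t}$ is a quadratic polynomial in $x$, and its coefficients are $L_2$-continuous in $t$. Its derivatives $Y_i=\partial Y/\partial x_i$ are constants plus Wiener integrals, and its second derivatives $Y_{il}$ are non-random. Therefore
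\begin{equation}\label{der}
v_{x_i}=\E_*[\psi'(Y)Y_i],\qquad v_{x_ix_l}=\E_*[\psi''(Y)Y_iY_l+\psi'(Y)Y_{il}].
\end{equation}
These functions and $v$ are continuous in $(x,t)$ and bounded by $C(1+|x|^2)$. All moments of $y^{x,t}(s)$ are locally bounded. For $t<s$, the Markov property and It\^o's formula for the fixed function $v(\cdot,s)$ give
\[
v(x,t)-v(x,s)=\E_*v(y^{x,t}(s),s)-v(x,s)=\E_*\int_t^s[\LL(u)v(\cdot,s)](y^{x,t}(u))\,du .
\]
Divide by $s-t$ and let either endpoint tend to the other. This yields $-v_t=\LL(t)v$. $\Box$

\pf{Theorem \ref{T1}}
By Lemma \ref{L1} and It\^o's formula,
\begin{equation}\label{ito}
V_k(y(t),t)=\E_*\f_k(L)+\int_0^tu_k\s\,dw_* .
\end{equation}
This is a bounded martingale with terminal value $\f_k(L)$, and $\f_k(L)\to\w\xi$ in $L_2(\P_*)$ by dominated convergence. By It\^o's isometry, the $u_k$ converge in $L_2(dt\times d\P_*)$ to an $\F_t$-predictable process $u$, and $\E_*\int_0^T|u\s|^2dt=\E_*\w\xi^2-X_0^2$. In the limit, (\ref{ito}) becomes $V(y(t),t)=\ww X(t,\w\pi)$. Since $V\ge\inf\w D$ and $V(y(T),T)=\w\xi$, the strategy is admissible and replicating. It is optimal by Proposition \ref{P2}. $\Box$

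\pf{Theorem \ref{T2}}
Take $p$ from (\ref{mom}) and fix $p'\in(1,p)$. For $l>k$, the function $\psi=\f_l-\f_k$ vanishes on $[-k,k]$, and $|\psi|\le|\f|$. By H\"older's inequality,
\begin{equation}\label{tail}
\|\psi(Y^{x,t})\|_{p'}\le\|\f(Y^{x,t})\|_p\,\P_*(|Y^{x,t}|>k)^{1/p'-1/p}\to0\qquad(k\to\infty)
\end{equation}
uniformly on compact sets. Hence $V_k\to V$ locally uniformly, and $V$ is continuous.

If $\f'$ and $\f''$ satisfy (\ref{mom}), the same argument applies to $\psi'$ and $\psi''$. By (\ref{der}) and H\"older's inequality, $(V_k)_x$ and $(V_k)_{xx}$ then converge locally uniformly on $\R^{n+1}\times[0,T]$. In the general case they converge locally uniformly on each of the two strips, by (\ref{tail}) and Lemma \ref{L2}. In both cases so does $(V_k)_t=-\LL(t)V_k$. This proves the regularity and the equation in (i) and (iii). It also identifies the limit $u$ of Theorem \ref{T1}, which gives (ii).

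By the Markov property, $V(y^{x,t}(s),s)=\E_*\{\f(Y^{x,t})|\G_s\}$, so $V$ is of class (D). Let $\ww V$ be another function as in (i). Stop $\ww V(y^{x,t}(s),s)$ when $y^{x,t}$ leaves a ball. The stopped process is bounded and continuous. By It\^o's formula it is a martingale on each strip, hence on $[t,T]$. Letting the radius grow and using uniform integrability, we get $\ww V(x,t)=\E_*\f(Y^{x,t})$. $\Box$

\subsection*{The estimate without bounds on derivatives}
On $L_2([t,T];\R^n)$, define
\[
(K_th)(s)=\int_t^s\kappa(s,u)h(u)\,du,\qquad A_t=K_t+K_t^*-K_t^*K_t .
\]
The operator $A_t$ is self-adjoint and Hilbert--Schmidt. For $t'>t$, the quadratic form of $A_{t'}$ is a restriction of that of $A_t$.

By (\ref{Y}), $Y^{x,t}$ is the sum of a constant, a Wiener integral, and the double Wiener integral of the kernel of $\frac12A_t$. Let $(h_j)$ be an orthonormal eigenbasis of $A_t$, with eigenvalues $\lambda_j$. Expansion in this basis (Nourdin and Peccati (2012), Proposition 2.7.13) gives
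\begin{equation}\label{diag}
Y^{x,t}=c+\sum_j\Bigl[\ell_j\zeta_j+\frac{\lambda_j}2(\zeta_j^2-1)\Bigr],
\end{equation}
where the $\zeta_j=\int h_j^\top dw_*$ are independent standard normal variables. The mean $c$ and the variance $\sum_j(\ell_j^2+\lambda_j^2/2)$ are locally bounded in $(x,t)$.

\begin{lemma}\label{L4}
The rank of $A_t$ is infinite for $t<\tau$. It is finite and constant for $\tau\le t<T$.
\end{lemma}
{\it Proof.} Let $\Psi$ be a fundamental matrix of $b-\alpha$. Put $\rho=\s^{-1}\Psi$ and $G=\Psi^{-1}\Gamma\Psi^{-\top}$. The function $a_h=\s K_th$ vanishes at $t$ and satisfies
\[
\dot a_h=-(\alpha+\gamma Q)a_h+\Gamma\s^{-\top}h=(b-\alpha)a_h+\Gamma\s^{-\top}(h-K_th).
\]
Hence $(I-K_t)^{-1}=I+J$, where $J$ has the kernel $\rho(s)G(u)\rho(u)^\top$ for $s>u$. Since $I-A_t=(I-K_t)^*(I-K_t)$, the rank of $A_t$ equals that of $(I-A_t)^{-1}-I=J+J^*+JJ^*$. For $s>u$, the kernel of this operator is
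\[
\rho(s)M(u)\rho(u)^\top,\qquad M(u)=G(u)+\int_t^uG\rho^\top\rho\,G^\top ds .
\]
The invertible factors $\rho$ do not affect the rank. So consider the kernel equal to $M(u)$ for $s>u$ and to $M(s)^\top$ for $s<u$.

Suppose that its rank is finite. Its range consists of continuous functions, so the kernel agrees a.e.\ with a continuous one. Thus $M$ is symmetric, and the functions $M(\cdot\wedge u)$ span a finite-dimensional space. If the continuous function $M$ were not constant, it would be nonconstant on infinitely many disjoint intervals $[u_1,u_2]$. The corresponding functions $M(\cdot\wedge u_2)-M(\cdot\wedge u_1)$ would be linearly independent, since each varies only on its own interval. So $M$ is constant. Conversely, if $M$ is constant and symmetric, the rank is that of $M=G(t)$.

Finally, $M$ is constant and symmetric exactly when $G$ is symmetric and $\dot G=-(G\rho^\top\rho)G$ on $(t,T)$. This is (\ref{deg}), so it means $t\ge\tau$. Read as a linear equation for $G$, it shows that the rank of $G$ is constant on $[\tau,T]$. $\Box$

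\pf{Lemma \ref{L2}}
Let $q=p/(p-1)$. By (\ref{der}), we must bound $\E_*[\psi^{(k)}(Y)\Xi]$ for $k=1,2$, where $\Xi$ is one of $Y_i$, $Y_iY_l$, $Y_{il}$. We integrate by parts in finitely many variables $\zeta=(\zeta_1,\dots,\zeta_N)$ from (\ref{diag}), keeping the others fixed. If a vector field $\nu$ satisfies $\nu\cdot\nabla_\zeta Y=1$, this gives
\begin{equation}\label{ibp}
\E_*[\psi^{(k)}(Y)\Xi]=\E_*[\psi(Y)D^k\Xi],\qquad D\Xi=\Xi\,\zeta\cdot\nu-{\rm div}_\zeta(\Xi\nu).
\end{equation}
It suffices to choose $\nu$ so that (\ref{ibp}) is valid and the $L_q$-norm of $D^k\Xi$ on $\{\psi(Y)\ne0\}$ is bounded on $\K$.

All moments of $\Xi$ and of its $\zeta$-derivatives are bounded on $\K$. List the eigenvalues of largest modulus first. The singular values of $A_t$ do not increase with $t$, and the rank is constant on $\K$ by Lemma \ref{L4}. Hence, for each fixed $j$ not exceeding the rank, $1/|\lambda_j|$ is bounded on $\K$. For such $j$ put $\eta_j=\zeta_j+\ell_j/\lambda_j$, so that $\partial Y/\partial\zeta_j=\lambda_j\eta_j$.

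If the rank is infinite, take $N>8q$ and $\nu_j=\eta_j/(\lambda_j|\eta|^2)$ for $j\le N$. This field is homogeneous of degree $-1$ in $\eta$. The boundary terms on the sphere $|\eta|=\e$ are $O(\e^{N-4})$, so (\ref{ibp}) holds. Moreover, $|D^k\Xi|$ is at most $1+|\eta|^{-4}$ times a variable all of whose moments are bounded on $\K$. The density of $\eta$ is at most $1$, so
\[
\E_*|\eta|^{-8q}\le1+\int_{\{u\in\R^N:\,|u|<1\}}|u|^{-8q}du<\infty .
\]
The Cauchy--Schwarz inequality gives the required bound.

If the rank is $d<\infty$, take $N=d+1$. Choose the basis of $\ker A_t$ so that $\ell_j=0$ for $j>N$. Then $Y=c'+\frac12\sum_{j\le d}\lambda_j\eta_j^2+\ell_N\zeta_N$, with $c'$ bounded on $\K$. Put
\[
\nu=(Y-c')^{-1}(\eta_1/2,\dots,\eta_d/2,\zeta_N),\qquad k_0=1+\sup_\K|c'| .
\]
On the support of $\psi(Y)$ we have $|Y-c'|\ge1$. There $\nu$ is smooth, and $\nu$ and its first two derivatives are bounded by a fixed polynomial in $|\zeta|$. This gives both (\ref{ibp}) and the bound. $\Box$

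\subsection*{Special cases and counterexamples}

\pf{Lemma \ref{L3}}
Let $\mu=\sup_{\|h\|\le1}(A_0h,h)\ge0$. In (\ref{diag}) we have $\lambda_j\le\mu$. If $s>0$ and $s\mu<1$, then
\[
\E_*e^{s\ell_j\zeta_j+s\lambda_j(\zeta_j^2-1)/2}
=\frac{e^{-s\lambda_j/2}}{\sqrt{1-s\lambda_j}}\exp\frac{s^2\ell_j^2}{2(1-s\lambda_j)}
\le e^{C(\ell_j^2+\lambda_j^2)},
\]
where $C$ depends only on $s$ and $\mu$. So $\E_*e^{sY^{x,t}}$ is locally bounded. This proves (\ref{mom}) when $\mu=0$ and $F$ grows at most polynomially.

If $\omega^\top\Gamma(t)\omega>0$ for some vector $\omega$ and some $t<T$, take $h=\s(t)^\top\omega$ on $[t,t+\e]$ and $h=0$ elsewhere. Then $(A_0h,h)=\e^2\omega^\top\Gamma(t)\omega+o(\e^2)$, so $\mu>0$. It therefore remains to prove (\ref{mom}) whenever $\mu>0$.

In that case $\mu$ is an eigenvalue of $A_0$. By (\ref{diag}), $L=\mu\eta^2/2+L'$, where $\eta$ is normal with variance one and independent of $L'$. Hence $\P_*(L\ge u)\ge c_1e^{-3u/(2\mu)}$ for $u\ge0$, with $c_1>0$. Next, $F(z)$ maximizes $U(x)-\w\lambda x/z$. Adding the inequalities that express this at $z_1$ and $z_2$, we get
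\[
\w\lambda(z_1^{-1}-z_2^{-1})(F(z_2)-F(z_1))\ge0 .
\]
So $\f$ is nondecreasing, and $\f^+(u)^2\,\P_*(L\ge u)\le\E_*\w\xi^2$. Since $\f$ is bounded below, it follows that $|\f(u)|\le C(1+e^{3u/(4\mu)})$. Thus (\ref{mom}) holds with $p=5/4$. $\Box$

\pf{Theorem \ref{T3}}
Take $n=1$, $\s=1$, $T=1/10$ and $m_0=0$. In all three examples $-2\le b\le0$ and $|\alpha|\le3/4$, which implies the smallness assumption on $b$ in Dokuchaev (2005).

Any smooth, positive, strictly increasing $\f$ with $\|\f(L)\|_2<\infty$ comes from a concave utility. Indeed, put $\w D=\f(\R)$, $U'(\f(u))=e^{-u}$, $\w\lambda=1$ and $X_0=\E_*\f(L)$. So it is enough to specify the market and $\f$.

\smallskip
(i) Let $\alpha=0$, $\beta=\gamma_0=1$ and $b=-1$, and let $\f$ be bounded. Then $\gamma=1$, $\Gamma=0$ and $\tau=0$, so $V$ is a classical solution. The equation is $V_t-mV_m+\frac12m^2(V_{zz}-V_z)=0$. Tychonoff (1935) constructed a nonzero smooth solution $\vartheta(z,s)$ of $\vartheta_s=\frac12\vartheta_{zz}$ that vanishes for $s\le0$. Any multiple of $\vartheta(z-s/2,s)$, with $s=m^2(1-e^{2(t-T)})/2$, can be added to $V$.

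\smallskip
(ii) Let $\gamma(t)=t+\frac14$, $\alpha=-\frac34$, $\delta=-\frac43$, $\beta^2=1-\frac32\gamma+\gamma^2$ and $b=-1-\gamma$. Then (\ref{ric}) holds, and $d\w a=[1+(\frac12-t)\w a]dt-dw_*$. By It\^o's formula,
\[
y_2(t)=\frac{t-\w a(t)^2}2+\int_0^t\bigl(\w a(s)-s\w a(s)^2\bigr)ds .
\]
On continuous paths with given values at $0$ and $t>0$, the integral is unbounded below. It is also unbounded above, as one sees by following $1/(2s)$ on $[\e,t/2]$ and interpolating linearly elsewhere. So it takes all real values. The law of $\w a$ has full support among paths starting at $0$. Hence $y(t)$ has support $\R^2$ for every $t>0$.

Let $a^*=\max(1,\sup|\w a|)$. The integrand is at most $\min(a^*,1/(4s))$, so $L\le1+\frac14\ln a^*$. As $a^*$ has Gaussian tails, the finite function $H(u)=-\ln\P_*(L\ge u)$ exceeds $e^u$ for large $u$. Since $e^2>3$, we can choose $u_k\ge k$ with $H(u_k)\ge k$ and $H(u_k+2)\ge3H(u_k)$. Put
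\[
\f(u)=e^u+\sum_{k\ge1}e^{H(u_k)}\chi(u-u_k-2).
\]
At $u=L$, the $k$th term has $L_2$-norm at most $e^{-k/2}$, so $\|\f(L)\|_2<\infty$. At $u=L+3$, it has mean at least $1$, so $\E_*\f(L+3)=\infty$.

Suppose that $\ww V$ is a classical solution and $\ww V(y(t),t)$ is an admissible normalized wealth. This process is a supermartingale with positive terminal value. By the support property and continuity, $\ww V\ge0$ everywhere. For $x=(0,3)$, It\^o's formula and Fatou's lemma give $\ww V(x,0)\ge\E_*\f(L+3)=\infty$, a contradiction.

\smallskip
(iii) Let $\alpha=0$, $\beta=\gamma_0=1$ and $b=\Gamma-1$, so that $d\w a=-\w a\,dt+\Gamma dw_*$. Put $t_0=T/2$ and $x=(1,0)$. We choose $\Gamma$ in the complete metric space of continuous functions with $|\Gamma|\le1$ that vanish on $[t_0,T]$. Let $O_k$ be the set of $\Gamma$ for which
\begin{equation}\label{peak}
\P_*(|Y^{x,t}-c|<\e)>k^3\e\quad\hbox{for some }t\in(t_0-t_0/k,t_0),\ c>k,\ \e\in(0,1/k).
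\end{equation}
The variable $Y^{x,t}$ is continuous in probability as a function of $\Gamma\in L_2$, so $O_k$ is open.

To see that $O_k$ is dense, take $t$ close to $t_0$. On $[t,t_0)$, replace $\Gamma$ by a negative solution of $\dot\Gamma=\Gamma^2-2\Gamma$ that is close to zero. Start the filter from $\w a(t)=1$. It\^o's formula for $\w a^2/(2\Gamma)$ gives
\[
Y^{x,t}=c+\w a(t_0)\zeta,\qquad c=-\frac1{2\Gamma(t)}-\frac12\int_t^{t_0}\Gamma\,ds>k,
\]
where $\zeta$ is $\int_{t_0}^Te^{t_0-s}dw_*(s)$ plus a multiple of $\w a(t_0)$. The Gaussian pair $(\w a(t_0),\zeta)$ is nondegenerate. So the probability in (\ref{peak}) is at least a positive multiple of $\e\ln(1/\e)$, and (\ref{peak}) holds for small $\e$. It still holds after the two small jumps of $\Gamma$ are smoothed over short enough intervals.

By Baire's theorem, some $\Gamma$ lies in every $O_k$. Let $t_k,c_k,\e_k$ be the corresponding parameters, and put
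\[
\f(u)=\frac{e^u}{1+e^u}+\sum_{k\ge1}k^{-2}\chi\Bigl(\frac{u-c_k}{\e_k}-1\Bigr).
\]
This function is smooth, bounded and strictly increasing. By (\ref{peak}),
\[
V((1,3\e_k),t_k)-V((1,0),t_k)\ge k\e_k .
\]
So $V$ is not Lipschitz near $(x,t_0)$. By Theorem \ref{T2}(i), a classical solution of class (D) would equal $V$. Hence there is none. $\Box$

\subsection*{References}
\begingroup\parindent=0pt\parskip=3pt
T. Bj\"ork, M.H.A. Davis, C. Land\'en, Optimal investment under partial information, {\it Math. Methods Oper. Res.} {\bf 71} (2010), 371--399.

J.C. Cox, C.-F. Huang, Optimal consumption and portfolio policies when asset prices follow a diffusion process, {\it J. Econom. Theory} {\bf 49} (1989), 33--83.

N. Dokuchaev, Optimal solution of investment problems via linear parabolic equations generated by Kalman filter, {\it SIAM J. Control Optim.} {\bf 44} (2005), 1239--1258; arXiv:0804.4522.

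N. Dokuchaev, Optimal portfolio with unobservable market parameters and certainty equivalence principle, arXiv:1502.02352 (2015).

G. Gennotte, Optimal portfolio choice under incomplete information, {\it J. Finance} {\bf 41} (1986), 733--749.

I.I. Gihman, A.V. Skorohod, {\it Stochastic differential equations}, Springer, 1972.

M. Hairer, M. Hutzenthaler, A. Jentzen, Loss of regularity for Kolmogorov equations, {\it Ann. Probab.} {\bf 43} (2015), 468--527.

Y. Hu, F. Lu, D. Nualart, Convergence of densities of some functionals of Gaussian processes, {\it J. Funct. Anal.} {\bf 266} (2014), 814--875.

T. Kailath, Likelihood ratios for Gaussian processes, {\it IEEE Trans. Inform. Theory} {\bf 16} (1970), 276--288.

I. Karatzas, S.E. Shreve, {\it Brownian motion and stochastic calculus}, 2nd ed., Springer, 1991.

P. Lakner, Optimal trading strategy for an investor: the case of partial information, {\it Stoch. Processes Appl.} {\bf 76} (1998), 77--97.

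R.S. Liptser, A.N. Shiryaev, {\it Statistics of random processes. I. General theory}, 2nd ed., Springer, 2000.

P. Malliavin, Stochastic calculus of variation and hypoelliptic operators, in {\it Proc. Intern. Symp. on Stochastic Differential Equations (Kyoto, 1976)}, Wiley, 1978, 195--263.

R. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case, {\it Rev. Econom. Statist.} {\bf 51} (1969), 247--257.

I. Nourdin, G. Peccati, {\it Normal approximations with Malliavin calculus}, Cambridge University Press, 2012.

P.E. Souganidis, T. Zariphopoulou, On the optimal portfolio problem with partial information and related mean field games with relative performance criteria, arXiv:2605.14519 (2026).

A. Tychonoff, Th\'eor\`emes d'unicit\'e pour l'\'equation de la chaleur, {\it Mat. Sbornik} {\bf 42} (1935), 199--216.
\par\endgroup

\end{document}
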